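# Optimal estimation of means and covariances from multiple spectral anonymizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral anonymization (SA) randomizes the principal component scores of a dataset by permutations ($\mathcal P$-SA), sign changes ($\mathcal J$-SA) or orthogonal matrices ($\mathcal O$-SA). For normal data, it is known to double the asymptotic variance of the sample cross-covariances in the principal axes. We ask whether this loss can be undone by a better estimator, or by releasing $m$ independent anonymizations of the same data. We determine the local asymptotic minimax risk under all three methods for $p$-variate normal data with distinct covariance eigenvalues, fixed $p$ and $m$, and unrounded releases. With one copy, no estimator improves on the sample moments. With several, the familiar variance inflation $1+1/m$ can be beaten. Two copies from $\mathcal P$-SA or $\mathcal J$-SA determine the original sample mean and covariance matrix exactly, with probability tending to one. For $\mathcal O$-SA, this happens if and only if $m\ge(p+3)/2$. Below that threshold, an explicit estimator attains the optimal efficiency, which, aggregated over the means and cross-covariances, equals $\{1+(p+3-2m)/(m(p+1))\}^{-1}$.

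## 1 Introduction

Randomizing a confidential dataset adds variance to the estimates computed from it. A standard remedy is to publish $m$ independently randomized copies and average over them [11, 12]. The added variance then falls like $1/m$, a law that also governs ensembles of predictors trained on synthetic data [10]. Under this law, no finite number of copies is as good as the original data.

In this work we show that the spectral anonymization (SA) of Lasko and Vinterbo [8] behaves differently. Let $X\in\mathbb R^{n\times p}$ have sample mean $\bar x$ and sample covariance matrix $S=X'HX/n$, where $H=I_n-1_n1_n'/n$. Write $S=V\operatorname{diag}(\eta)V'$, with eigenvalues $\eta_1\ge\dots\ge\eta_p$ and eigenvectors $v_1,\dots,v_p$, and let $w_k=HXv_k$. An anonymized copy of $X$ is
$$
Y=(T_1w_1\mid\cdots\mid T_pw_p)V'+1_n\bar x',
$$
where $T_1,\dots,T_p$ are independent and uniformly distributed $n\times n$ matrices. They are permutation matrices in the original method, $\mathcal P$-SA. In the variants $\mathcal J$-SA and $\mathcal O$-SA of Perkonoja and Virta [9], they are sign-change and orthogonal matrices, respectively.

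For normal data with distinct eigenvalues, it was shown in [9] that the sample cross-covariances of $Y$ in the principal axes have asymptotic efficiency 50%. Under $\mathcal J$-SA and $\mathcal O$-SA, so does the sample mean. These results concern one estimator and one copy. Our question is *how much of the loss remains when the analyst makes the best use of independent copies $Y_1,\dots,Y_m$ of the same $X$.*

Averaging overlooks the fact that every copy satisfies the identities
$$
n^{-1}\|(Y_j-1_n\bar x')v_k\|^2=\eta_k,\qquad k=1,\dots,p. \tag{1}
$$
For example, when $p=1$, two copies with distinct means $\bar y_1,\bar y_2$ and variances $s_1,s_2$ give
$$
\bar x=\frac{\bar y_1+\bar y_2}{2}+\frac{s_1-s_2}{2(\bar y_1-\bar y_2)}
$$
without any error. For $p\ge2$ the axes $v_k$ are unknown too, and (1) is a system of nonlinear equations.

Our first contribution is an estimator that exploits (1). Under $\mathcal O$-SA, and for distinct eigenvalues, each additional copy removes the leading anonymization error from $p$ of the $p(p+1)/2$ affected directions, until none is left at $m=\lceil(p+3)/2\rceil$. The count comes from splitting a complete graph into forests, a technique from rigidity theory [14]. For the other two methods and continuously distributed data, two copies suffice.

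Our second contribution is a matching lower bound in the normal model, for all three methods and every fixed $m$. The hardest case is a single copy from $\mathcal P$-SA or $\mathcal J$-SA. Its rows are dependent, and its sample moments need not be sufficient. We show that it is nevertheless close in total variation to an i.i.d. sample from a randomly displaced normal law. Hence the 50% of [9] cannot be improved by any estimator.

The closest work outside SA concerns sampling from a fitted model. Klein and Sinha [7] give exact inference from one such sample. Awan and Cai [3] show that it doubles the variance of efficient estimators, and they remove the loss by changing the generator, as do methods that preserve moments by design [5]. We leave the generator unchanged. We are not aware of earlier information bounds for SA, or of earlier results on combining its copies.

Section 2 states the results, Section 3 draws their consequences for utility and privacy, and Section 4 discusses their scope. All proofs are in Appendix A.

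## 2 Optimal asymptotic utility

We first construct estimators and then show that they are optimal. Throughout, $p\ge2$ and $m\ge1$ are fixed, $n\to\infty$, and the copies are observed exactly. We write $\theta=(\mu,\Sigma)$ for the parameter and $\theta_X=(\bar x,S)$ for its confidential estimate. As in [9], we use the following condition.

**Assumption 1.** The eigenvalues of $\Sigma$ satisfy $\lambda_1>\dots>\lambda_p>0$.

Let $o_1,\dots,o_p$ be corresponding unit eigenvectors, and put $d=p(p+3)/2$. For a vector $a$ and a symmetric matrix $M$, let $C_\Sigma(a,M)\in\mathbb R^d$ have the coordinates
$$
\frac{o_k'a}{\sqrt{\lambda_k}}\ \ (\text{index }0k),\qquad
\frac{o_k'Mo_l}{\sqrt{\lambda_k\lambda_l}}\ \ (\text{index }kl,\ k<l),\qquad
\frac{o_k'Mo_k}{\sqrt2\,\lambda_k}\ \ (\text{index }kk).
$$
We abbreviate $C=C_\Sigma$. For i.i.d. $\mathcal N_p(\mu,\Sigma)$ rows, the baseline is $\sqrt n\,C(\theta_X-\theta)\rightsquigarrow\mathcal N_d(0,I_d)$.

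The $q=p(p+1)/2$ indices of the means and cross-covariances form the edge set $\mathcal E$ of the complete graph on $\{0,\dots,p\}$. We identify $kl$ with $lk$ and regard $\mathbb R^{\mathcal E}$ as a subspace of $\mathbb R^d$. We set $\mathcal E_{\mathcal J}=\mathcal E_{\mathcal O}=\mathcal E$, and let $\mathcal E_{\mathcal P}$ consist of the edges that avoid $0$.

For $z_1,\dots,z_{m-1}\in\mathbb R^{\mathcal E}$, define the $(m-1)p\times q$ matrix $B=B(z,\lambda)$ by
$$
(Bt)_{jk}=2\sum_{0\le l\le p,\ l\ne k}c_{kl}\,z_{j,kl}\,t_{kl},\qquad c_{kl}=\frac1{\lambda_l^{-1}-\lambda_k^{-1}},\qquad \lambda_0^{-1}:=0,
$$
for $j=1,\dots,m-1$ and $k=1,\dots,p$. Our estimator has three steps.

1. Compute the mean and covariance matrix $\hat\theta=(\hat\mu,\hat\Sigma)$ of the stacked copies, and the eigenvalues $\hat\lambda_k$ and eigenvectors $\hat v_k$ of $\hat\Sigma$.
2. For $j<m$, put $M_j=(Y_j-1_n\hat\mu')'(Y_j-1_n\hat\mu')/n$ and $b_{jk}=n\,\hat v_k'(M_j-\hat\Sigma)\hat v_k$. Let $\hat\xi_j$ be the $\mathcal E$-part of $\sqrt n\,C_{\hat\Sigma}(\bar y_j-\hat\mu,\,M_j-\hat\Sigma)$.
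3. With $+$ denoting the Moore–Penrose inverse, set
$$
\theta^*=\hat\theta-n^{-1/2}\,C_{\hat\Sigma}^{-1}\{B(\hat\xi,\hat\lambda)^+b\}.
$$

The result does not depend on the signs of the $\hat v_k$, and $\theta^*=\hat\theta$ when $m=1$.

To describe the limit, let $g_1,\dots,g_m$ be independent standard normal vectors in $\mathbb R^{\mathcal E}$ and put $z_j=g_j-\bar g$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $\ker B(z,\lambda)\subseteq\mathbb R^{\mathcal E}$. Let $Z_1,Z_2\sim\mathcal N_d(0,I_d)$ be independent of each other and of $\Pi$.

**Theorem 1.** *Let the copies be produced by $\mathcal O$-SA from any data with $S\to_p\Sigma$, where $\Sigma$ satisfies Assumption 1. Then $\Pi$ almost surely has rank*
$$
r=\max\{0,\ p(p+3-2m)/2\},
$$
*and the following hold.*

*(a) $\sqrt n\,C(\theta^*-\theta_X)\rightsquigarrow m^{-1/2}\Pi Z_2$. If the rows of $X$ are i.i.d. $\mathcal N_p(\mu,\Sigma)$, then*
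$$
\sqrt n\,C(\theta^*-\theta)\rightsquigarrow Z_1+m^{-1/2}\Pi Z_2 .
$$

*(b) If $m\ge(p+3)/2$, there is a function of the copies that equals $\theta_X$ with probability tending to one.*

Plain averaging gives the same limit with $\Pi$ replaced by the projection onto all of $\mathbb R^{\mathcal E}$. Additional copies thus reduce both the size of the error and the dimension of the space in which it lies. The other two methods preserve more than (1), and the loss disappears sooner.

**Theorem 2.** *If $X$ has a Lebesgue density, then under both $\mathcal P$-SA and $\mathcal J$-SA there is a function of two copies that equals $\theta_X$ with probability tending to one.*

We now turn to lower bounds. Fix $\theta$. For $h\in\mathbb R^d$, let $\theta_h=\theta+n^{-1/2}C^{-1}h$, and let $f_h$ be the joint density of $n$ i.i.d. normal rows with parameter $\theta_h$. If $\theta_h$ is not a valid parameter, set $f_h=f_0$. We write $\varphi$ for the standard normal density in any dimension.

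**Theorem 3.** *Under Assumption 1, fix $h\in\mathbb R^d$ and $\mathcal A\in\{\mathcal P,\mathcal J,\mathcal O\}$, and let $X\sim f_h$. The total variation distance between the law of one $\mathcal A$-SA copy and the law with density*
$$
\bar f_h=\int_{\mathbb R^{\mathcal E_{\mathcal A}}}f_{h+z}\,\varphi(z)\,dz
$$
*tends to zero.*

In particular, the sample moments of one copy are asymptotically sufficient.

We extend the definition of $\Pi$ to $\mathcal A\in\{\mathcal P,\mathcal J\}$ by taking it to be the projection onto $\mathbb R^{\mathcal E_{\mathcal A}}$ when $m=1$, and $0$ when $m\ge2$. A loss $L:\mathbb R^d\to[0,\infty)$ is *bowl-shaped* if its sublevel sets are convex and symmetric about the origin.

**Theorem 4.** *Under Assumption 1, let $X\sim f_h$ and let $m$ copies be produced by any one of the three methods. For every bowl-shaped $L$ and every sequence of estimators $\tilde\theta$ based on the copies,*
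$$
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|h|\le c}\mathrm E_h\,L\{\sqrt n\,C(\tilde\theta-\theta_h)\}\ \ge\ \mathrm E\,L(Z_1+m^{-1/2}\Pi Z_2).
$$
*For bounded continuous $L$, equality is attained by $\theta^*$ under $\mathcal O$-SA. Under $\mathcal P$-SA and $\mathcal J$-SA, it is attained by the sample moments if $m=1$ and by the estimator of Theorem 2 if $m\ge2$.*

## 3 Comparisons

In this section the data are normal and Assumption 1 holds.

### 3.1 Utility

On the coordinates in $\mathcal E$, the optimal limit law under $\mathcal O$-SA has total variance $q+r/m$, compared with $q$ for the original data. The optimal efficiency is therefore
$$
\frac{q}{q+r/m}=\left\{1+\frac{(p+3-2m)_+}{m(p+1)}\right\}^{-1}.
$$
Table 1 evaluates it in the dimensions considered in [9]. The gain over averaging is substantial when $m$ is comparable to $p$, and small when $p$ is much larger than $m$.

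**Table 1.** Asymptotic efficiency under $\mathcal O$-SA, aggregated over the means and cross-covariances.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| Averaging, any $p$ | 0.500 | 0.667 | 0.750 | 0.800 | 0.833 |
| Optimal, $p=2$ | 0.500 | 0.857 | 1 | 1 | 1 |
| Optimal, $p=3$ | 0.500 | 0.800 | 1 | 1 | 1 |
| Optimal, $p=6$ | 0.500 | 0.737 | 0.875 | 0.966 | 1 |

Although $\Pi$ is random, confidence regions are simple. Conditioning on $\Pi$ in Theorem 1 gives
$$
n\,|C_{\hat\Sigma}(\theta^*-\theta)|^2\rightsquigarrow\chi^2_{d-r}+(1+1/m)\chi^2_r,
$$
with independent summands. This limit is free of unknown parameters.

### 3.2 Privacy

An agency that answers each request with a fresh anonymization eventually discloses $\theta_X$ itself. With probability tending to one, this takes two requests under $\mathcal P$-SA and $\mathcal J$-SA, and $\lceil(p+3)/2\rceil$ requests under $\mathcal O$-SA.

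These numbers are sharp. With fewer copies we have $\Pi\ne0$. An estimator with $\sqrt n(\tilde\theta-\theta_X)\to_p0$ would, by contiguity, have limit $Z_1$ under all bounded local alternatives, contradicting Theorem 4.

The law of an $\mathcal O$-SA copy depends on $X$ only through $\theta_X$, so further copies disclose nothing beyond $\theta_X$. This supports the preference for $\mathcal O$-SA expressed in [9]. Theorem 3 also shows that single copies from $\mathcal J$-SA and $\mathcal O$-SA are asymptotically indistinguishable to someone who sees only the copy. This holds even though $\mathcal J$-SA reproduces each record verbatim with probability $2^{-p}$.

## 4 Conclusion

For normal data with distinct eigenvalues, the efficiency loss of SA is unavoidable in one copy and vanishes after finitely many. The three methods are equally good for estimating covariances from one copy, but they differ once a second copy is released.

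Exact recovery presupposes unrounded values. Theorem 1(a) is more tolerant: changing each released entry by at most $\varepsilon$ changes $b$ by $O_p(n\varepsilon)$, so rounding at a level $o(1/n)$ leaves the limit unchanged.

Our results are asymptotic, and we have not studied their finite-sample accuracy. The lower bounds also rely on normality. For non-normal data, a $\mathcal P$-SA copy resembles a sample from an independent component model. Its higher moments may then help to locate the axes, and the optimal efficiency in that setting is left open.

## A Proofs of technical results

We use the following chart of the rigid motions of $\mathbb R^p$. For $u\in\mathbb R^{\mathcal E}$, let $a(u)_k=\sqrt{\lambda_k}\,u_{0k}$ and $R(u)=\exp A(u)$, where $A(u)$ is the skew-symmetric matrix with
$$
A(u)_{lk}=\sqrt{\lambda_k\lambda_l}\,u_{kl}/(\lambda_k-\lambda_l).
$$
With $\Lambda=\operatorname{diag}(\lambda)$ and the coordinate vectors as eigenvectors,
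$$
C_\Lambda\{a(u),\,R(u)\Lambda R(u)'-\Lambda\}=u+O(|u|^2). \tag{2}
$$
All three methods commute with rigid motions of the data, so we may choose the coordinate system freely.

The first lemma applies the argument that relates frame matrices to unions of forests [14].

**Lemma 1.** *For almost every $z$, the matrix $B(z,\lambda)$ has rank $\min\{(m-1)p,q\}$.*

*Proof.* The minors are polynomials in $z$, so it suffices to find one such $z$.

If $p+1=2s$, label the vertices by $\mathbb Z_{2s}$. Walecki's paths $i,i+1,i-1,i+2,\dots,i+s$, for $i=0,\dots,s-1$, partition $\mathcal E$, because path $i$ consists of the edges whose endpoints sum to $2i$ or $2i+1$. If $p+1=2s+1$, join the extra vertex to vertex $i$ in path $i$. This gives $s$ edge-disjoint spanning trees, and the remaining edges form a star.

List these forests with the spanning trees first. Let $z_j$ be the indicator of the $j$th forest, or zero if none remains. The first $m-1$ forests cover $\min\{(m-1)p,q\}$ edges, and on these columns $B$ is block diagonal.

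Since $c_{kl}=-c_{lk}\ne0$, each block is the oriented incidence matrix of a forest, with rescaled columns and with row $0$ deleted. An incidence matrix of a forest has independent columns. Its rows sum to zero, so deleting one row preserves its rank. ∎

*Proof of Theorem 1.* The rank of $\Pi$ is $q-\min\{(m-1)p,q\}=r$ by Lemma 1. Choose the signs of the eigenvectors so that $v_k\to_po_k$.

Put $e_{j0}=1_n/\sqrt n$ and $e_{jk}=T_{jk}w_k/\|w_k\|$, where $T_{jk}$ is the $k$th transformation of copy $j$. Define $\xi_{j,kl}=\sqrt n\,e_{jk}'e_{jl}$ for $kl\in\mathcal E$. The $e_{jk}$, $k\ge1$, are independent, uniform on the sphere and independent of $X$.

By rotation invariance, $(e_{jk}'e_{jl})_{k,l=0}^p$ is distributed as the Gram matrix of $p+1$ independent uniform unit vectors. This is a normalized Wishart matrix, with density proportional to its determinant raised to the power $(n-p-2)/2$. As a function of $\xi_j$, this expression converges locally uniformly to $\exp(-|\xi_j|^2/2)$. Since also $\mathrm E\xi_{j,kl}^2=1$, the vector $\xi=(\xi_1,\dots,\xi_m)$ converges in total variation to a standard normal vector.

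Write $\bar\xi$ for the average over $j$ and $\tilde\xi_j=\xi_j-\bar\xi$, and use tildes likewise for other centered quantities. In the limit, $\bar\xi\sim\mathcal N(0,I_q/m)$ is independent of $\tilde\xi$.

Work in coordinates in which $\bar x=0$ and $V=I_p$, and build the chart from $\eta$ in place of $\lambda$. Then
$$
\bar y_j=n^{-1/2}\delta_j,\qquad Y_j'Y_j/n=\operatorname{diag}(\eta)+n^{-1/2}\Xi_j, \tag{3}
$$
where $\delta_{jk}=\sqrt{\eta_k}\,\xi_{j,0k}$, the diagonal of $\Xi_j$ is zero, and $(\Xi_j)_{kl}=\sqrt{\eta_k\eta_l}\,\xi_{j,kl}$.

For a point $a$ and an orthogonal matrix $R$ with columns $R_k$, let $\Delta_{jk}(a,R)$ be $\|(Y_j-1_na')R_k\|^2$ minus its average over the copies. By (3),
$$
\Delta_{jk}(a,R)=\sqrt n\,\{R_k'\tilde\Xi_jR_k-2(R_k'a)(R_k'\tilde\delta_j)\}.
$$
Expanding in the chart, and keeping $j<m$, gives
$$
\Delta\{a(u),R(u)\}=\sqrt n\,\{B(\tilde\xi,\eta)u+O(|\tilde\xi|\,|u|^2)\}. \tag{4}
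$$

By (3) and first-order eigenvector perturbation, $(\hat\mu,\hat V)$ has chart coordinate $n^{-1/2}\bar\xi+O(n^{-1})$. As $b=\Delta(\hat\mu,\hat V)$, we obtain
$$
\sqrt n\,C_S(\hat\theta-\theta_X)=\bar\xi+O(n^{-1/2}),\quad
\hat\xi=\tilde\xi+O(n^{-1/2}),\quad
b=B(\tilde\xi,\eta)\bar\xi+O(n^{-1/2}), \tag{5}
$$
uniformly for bounded $\xi$ and $S$ near $\Sigma$.

The Moore–Penrose inverse is continuous at matrices of full rank. With $B=B(\tilde\xi,\lambda)$, Lemma 1 and (5) therefore give
$$
\sqrt n\,C(\theta^*-\theta_X)=(I-B^+B)\bar\xi+o_p(1).
$$
Since $\xi$ is independent of $X$, both claims in (a) follow.

For (b), choose the solution $(a,R)$ of $\Delta=0$ nearest to $(\hat\mu,\hat V)$. By (1), the pair $(\bar x,V)$ is a solution, and it lies at distance $O_p(n^{-1/2})$. Now $B(\tilde\xi,\eta)$ has full column rank, and the reciprocal of its least singular value is $O_p(1)$. By (4), with probability tending to one there is no solution with $0<|u|\le n^{-1/4}$. The chosen solution is then $(\bar x,V)$, and (1) gives $\eta$. ∎

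*Proof of Theorem 2.* Almost surely the $\eta_k$ are distinct and positive. By (1), it suffices to recover $\bar x$ and the lines spanned by the $v_k$.

For fixed transformations, the exceptional sets of $X$ below are shown to be null under the standard normal law, and hence are Lebesgue null. Under that law, choose the signs of the $v_k$ at random. Given the directions of the other score vectors, $w_l/\|w_l\|$ is then uniform on the unit sphere of their orthogonal complement $\mathcal W_l$ in $1_n^\perp$. This space has dimension $n-p$.

For $\mathcal P$-SA, we have $\bar x=\bar y_1$. We claim that the vectors $v\ne0$ for which $Y_1v$ is a rearrangement of $Y_2v$ are exactly the multiples of the $v_k$. These multiples clearly have the property. Conversely, if $v=\sum_kc_kv_k$ has it, then for some permutation matrix $P$,
$$
\sum_kc_k(T_{1k}-PT_{2k})w_k=0. \tag{6}
$$
For $k\ne l$, the rank of $T_{1k}T_{2k}'-T_{1l}T_{2l}'$ is $n$ minus the number of cycles of a uniform permutation. With probability tending to one, all these ranks are at least $n/2$.

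On that event, if two coefficients in (6) are nonzero, one of their indices, say $l$, satisfies $\operatorname{rank}(T_{1l}-PT_{2l})\ge n/4$. This matrix maps $\mathcal W_l$ onto a space of dimension at least $n/4-p$. For $n>8p$, the probability that $(T_{1l}-PT_{2l})w_l$ lies in the span of the other $p-1$ vectors in (6) is thus zero. There are finitely many choices of $P$ and $l$, which proves the claim.

For $\mathcal J$-SA, let $n\ge p+3$. Almost surely, any $p+1$ rows of $(1_n\mid X)$ are independent. Hence $\mathcal W_l^\perp$ contains no nonzero vector with at most two nonzero entries. It follows that, almost surely, all scores $w_{il}$ are nonzero and
$$
w_{ik}w_{i'l}\ne\pm w_{i'k}w_{il}\qquad(i\ne i',\ k\ne l).
$$
Row $i$ of $Y_1-Y_2$ is $\sum\pm2w_{ik}v_k'$, summed over those $k$ whose signs differ between the two copies. So two nonzero rows are parallel only if both are multiples of the same $v_k$.

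The number of nonzero rows along a given $v_k$ is $\mathrm{Binomial}(n,2^{-p})$. With probability tending to one, the axes are therefore exactly the lines containing at least two nonzero rows. For a row $i$ along $v_k$, we have $v_k'\bar x=v_k'(y_{1i}+y_{2i})/2$. ∎

From now on, take $\mu=0$ and $\Sigma=\Lambda$. For any data matrix $Y$, put $\tau(Y)=\sqrt n\,C(\theta_Y-\theta)$, where $\theta_Y$ denotes its sample moments. We use two standard facts about the normal model. First, Taylor expansion of the log-likelihood gives
$$
\log\{f_h(Y)/f_0(Y)\}=\tfrac12|\tau(Y)|^2-\tfrac12|\tau(Y)-h|^2+o(1), \tag{7}
$$
uniformly for bounded $h$ and $\tau(Y)$. Second, under $f_h$ the statistic $\tau$ converges in total variation to $\mathcal N_d(h,I_d)$, since its normal–Wishart density converges pointwise.

**Lemma 2.** *Under $\mathcal O$-SA with $(m-1)p\le q$ and $X\sim f_h$, the statistic $\Phi_n=(\sqrt n\,C(\hat\theta-\theta),\hat\xi,b)$ is sufficient. It converges in total variation to*
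$$
\Phi(\tau,\xi)=(\tau+\bar\xi,\ \tilde\xi,\ B(\tilde\xi,\lambda)\bar\xi),
$$
*where $\tau\sim\mathcal N_d(h,I_d)$ and $\xi$ is an independent standard normal vector. Here the signs of $\hat V$ are chosen to bring it closest to $I_p$.*

*Proof.* The law of the copies is invariant under separate left multiplications by orthogonal matrices that fix $1_n$. These matrices act transitively on the data matrices with given sample moments. So the sample moments of the $m$ copies are sufficient, and they are determined by $\Phi_n$.

Put $\varepsilon=n^{-1/2}$. By (3) and the analyticity of simple eigenvalues and eigenvectors, each component of $\Phi_n$ is an analytic function of $(\varepsilon,\tau(X),\xi)$ near $\varepsilon=0$, divided by $\varepsilon$ or $\varepsilon^2$. By (5), the singularity at $\varepsilon=0$ is removable, with value $\Phi$. Thus $\Phi_n\to\Phi$ in $C^1$ on compact sets. By Lemma 1, the derivative of $\Phi$ is surjective almost everywhere.

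Convergence in total variation of the image measures is now a known consequence [1], and we recall the argument. The law of $(\tau(X),\xi)$ may be replaced by its total variation limit. That limit can be approximated by a finite mixture of uniform laws on small cubes on which $\Phi$ is a submersion. On each cube, append input coordinates to $\Phi$ so that it becomes a diffeomorphism of a neighbourhood of the cube. The same coordinates work for $\Phi_n$ when $n$ is large. The image densities converge almost everywhere by change of variables, and Scheffé's lemma applies. ∎

We next prepare for Theorem 3 with $\mathcal A\in\{\mathcal P,\mathcal J\}$. Let $r=|\mathcal E_{\mathcal A}|$ and restrict the chart to $u\in\mathbb R^{\mathcal E_{\mathcal A}}$. Put $H_{\mathcal P}=H$ and $H_{\mathcal J}=I_n$.

For any $n\times p$ matrix $W$ with columns $w_k$, write
$$
W^u=(W-1_na(u)')R(u),\qquad TW=(T_1w_1\mid\cdots\mid T_pw_p).
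$$
Define $F(W)\in\mathbb R^{\mathcal E_{\mathcal A}}$ by
$$
F_{0k}(W)=\frac{1_n'w_k}{\sqrt{n\lambda_k}},\qquad F_{kl}(W)=\frac{w_k'H_{\mathcal A}w_l}{\sqrt{n\lambda_k\lambda_l}},
$$
and put $\rho(Y,u)=F(T^{-1}Y^u)$. The zeros of $\rho(Y,\cdot)$ will correspond to datasets that $T$ anonymizes to $Y$. The next lemma counts them by a second-moment argument of Kac–Rice type [4].

**Lemma 3.** *Let $Y\sim f_0$ be independent of $T$, and let $\delta>0$. There are a weight $\kappa=\kappa(Y,T)\in[0,1]$ and a constant $c\in(1-\delta,1]$ with the following properties.*

*(i) For fixed $K$ and large $n$, if $\kappa>0$, then $\rho(Y,\cdot)$ has at most one zero with $|u|\le K/\sqrt n$, and $\partial_u\rho$ is invertible there.*

*(ii) For every continuous compactly supported $\chi$,*
$$
\nu_Y(\chi):=\mathrm E_T\Bigg[\kappa\sum_{u:\,\rho(Y,u)=0}\frac{n^{r/2}\chi(\sqrt n\,u)}{|\det\partial_u\rho(Y,u)|}\Bigg]\to_p c\,(2\pi)^{-r/2}\int\chi(t)\,dt .
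$$

*Proof.* **Reduction to finitely many variables.** Let $z_0=1_n$, and let $z_\alpha$ be column $\alpha$ of $Y$ divided by $\sqrt{\lambda_\alpha}$. Put $T_0=I_n$, $N_{kl}=T_kH_{\mathcal A}T_l'$ and
$$
\zeta_{kl}^{\alpha\beta}=n^{-1/2}z_\alpha'N_{kl}z_\beta .
$$
Column $k$ of $Y^u$, divided by $\sqrt{\lambda_k}$, has the form $\sum_{\alpha=0}^pQ_{\alpha k}(u)z_\alpha$. Setting $Q_{\alpha0}=\mathbb I(\alpha=0)$, we get
$$
\rho_{kl}=\sum_{\alpha,\beta}Q_{\alpha k}(u)Q_{\beta l}(u)\,\zeta_{kl}^{\alpha\beta}, \tag{8}
$$
where $Q$ is smooth, does not depend on $n$, and satisfies $Q(0)=I$.

Retain only the variables that occur in (8). Under $\mathcal J$-SA, identify $\zeta_{kl}^{\alpha\beta}$ with $\zeta_{kl}^{\beta\alpha}$. Split the variables into three groups:

- $\zeta^\circ=(\zeta_{kl}^{kl})=\rho(Y,0)$;
- $\omega=(\zeta_{kl}^{00})$, which depends only on $T$ and is absent under $\mathcal P$-SA;
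- the remaining variables $\zeta^\bullet$.

Write $\zeta=(\zeta^\circ,\zeta^\bullet)$. Let $D(\zeta^\bullet,\omega)$ be the value of $\partial_u\rho$ at $u=0$ and $\zeta^\circ=0$. Substituting $\zeta_{kl}^{\alpha\beta}=\mathbb I(\alpha=\beta)$ gives $\rho_{kl}=(Q'Q)_{kl}=-u_{kl}+O(|u|^2)$. Hence $\det D$ is a nonzero polynomial.

**A local limit theorem.** Let $T^*$ be an independent second draw, giving variables $\zeta^*,\omega^*$ for the same $Y$. Call $(T,T^*)$ *good* if
$$
|\operatorname{tr}(N\tilde N)|,\ |\operatorname{tr}(N\tilde N')|\le n^{3/4}
$$
whenever $N,\tilde N$ are matrices $N_{kl}$ from different edges or different draws. Under $\mathcal P$-SA, require also that $|\operatorname{tr}N|$ and $|\operatorname{tr}N^2|$ are at most $n^{1/4}$ for each such matrix.

Under $\mathcal J$-SA, these traces are sums of $n$ independent signs, so Hoeffding's inequality applies. Under $\mathcal P$-SA, each trace is one less than the number of fixed points of a uniform permutation or of its square. A uniform permutation has at least $s$ cycles of a given length with probability at most $1/s!$. In both cases, the probability of a bad pair decays faster than any power of $n$.

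Condition on a good pair. The coordinates of $(\zeta,\zeta^*)$ are linear and quadratic forms in a standard normal vector $z\in\mathbb R^{np}$. Their covariances are combinations of the traces of $N\tilde N/n$ and $N\tilde N'/n$. Thus the covariance matrix tends to a diagonal matrix with entries $1$, except that $\zeta_{kl}^{\alpha\alpha}$ has variance $2$ under $\mathcal J$-SA. The means tend to zero, except that the same variables have mean $\omega_{kl}$ under $\mathcal J$-SA. Let $\gamma_\omega$ be the corresponding normal density for one draw.

A linear combination with coefficients $s_1$ on the linear forms and $s_2$ on the quadratic forms is $g'z+z'Mz$, with $M$ symmetric. For positive constants $c_i$ and large $n$,
$$
|g|^2\ge c_1|s_1|^2,\qquad \|M\|_F^2\ge c_1|s_2|^2,\qquad \|M\|_{\rm op}\le c_2|s_2|/\sqrt n .
$$
Since $\|M\|_{\rm op}\to0$, the centered characteristic function converges pointwise to the normal one. In an eigenbasis of $M$, with eigenvalues $\mu_i$, its modulus is
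$$
\prod_i(1+4\mu_i^2)^{-1/4}\exp\Big\{-\frac{g_i^2}{2(1+4\mu_i^2)}\Big\}
\le\Big(1+\frac{c_3|s_2|^2}{n}\Big)^{-c_4n}\exp\Big\{-\frac{c_5|s_1|^2}{1+c_3|s_2|^2}\Big\},
$$
where we used the concavity of $x\mapsto\log(1+x)$. The bound decreases in $n$ and is integrable for large $n$.

By Fourier inversion and dominated convergence, the conditional density of $(\zeta,\zeta^*)$ is
$$
\gamma_\omega(\zeta)\gamma_{\omega^*}(\zeta^*)+o(1), \tag{9}
$$
uniformly in the arguments and over good pairs. The same argument applies to $\zeta$ alone. This is an elementary case of the convergence of densities in Wiener chaos [6].

**Two moments.** The vector $\omega$ is asymptotically standard normal, so $(\zeta^\bullet,\omega)$ has an absolutely continuous limit law. Choose a continuous $\kappa_0(\zeta^\bullet,\omega)\in[0,1]$ with compact support in $\{\det D\ne0\}$, whose mean $c$ under that law exceeds $1-\delta$. Set $\kappa=\kappa_0\,\mathbb I(|\zeta^\circ|\le1)$.

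If $\kappa>0$ and there is a zero with $|u|\le K/\sqrt n$, then (8) forces $\zeta^\circ=O(n^{-1/2})$. Consequently $\partial_u\rho=D+O(n^{-1/2})$ throughout that ball, which proves (i). It also shows that the expression $G_n(\zeta,\omega)$ inside the expectation in (ii) is $O(n^{r/2})$.

Fix $(\zeta^\bullet,\omega)$. Equation (8) is affine in $\zeta^\circ$, with coefficient matrix $I+O(|u|)$. Solving $\rho=0$ thus expresses $\zeta^\circ$ as a function of $u$, with absolute Jacobian $\{1+O(|u|)\}|\det\partial_u\rho|$. Changing variables to $t=\sqrt n\,u$ gives, uniformly,
$$
\int G_n\,d\zeta^\circ=\kappa_0\Big\{\int\chi+o(1)\Big\}.
$$
The same computation shows that $\int|G_n|\,d\zeta$ is bounded. On the support of $G_n$, the $\zeta^\circ$-factor of $\gamma_\omega$ is $(2\pi)^{-r/2}+o(1)$.

Now apply (9), and note that bad pairs contribute $o(1)$ because $G_n=O(n^{r/2})$. With $J=c(2\pi)^{-r/2}\int\chi$, we obtain
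$$
\mathrm E\,\nu_Y(\chi)=\mathrm E\,G_n(\zeta,\omega)\to J,\qquad
\mathrm E\,\nu_Y(\chi)^2=\mathrm E\{G_n(\zeta,\omega)G_n(\zeta^*,\omega^*)\}\to J^2 .
$$
This proves (ii). ∎

*Proof of Theorem 3.* For $\mathcal O$-SA, the law of the copy and $\bar f_h$ are both invariant under the orthogonal matrices fixing $1_n$. Their distance therefore equals the distance between the two laws of $\tau(Y)$. Both of these converge in total variation to $\mathcal N_d(h,I_d+\Pi)$, the first by Lemma 2 with $m=1$.

Let now $\mathcal A\in\{\mathcal P,\mathcal J\}$. We bound the density of the copy from below. Write $h=(h_1,h_2)$, where $h_1$ is the $\mathcal E_{\mathcal A}$-part. Fix $K$, and suppose that $|\tau(Y)|\le K$ and $\rho(Y,u)=0$, where $u=t/\sqrt n$ and $|t|\le K$. The error terms below are uniform in such $Y$, $T$ and $t$.

**The preimage.** Define an isometry $\Gamma_u$ of $\mathbb R^{np}$ by $(\Gamma_uX)^u=TX^u$, and let $X=\Gamma_u^{-1}Y$. Then $F(X^u)=0$, so $R(u)$ diagonalizes the sample covariance matrix of $X$. The mean of $X$ is $a(u)$ under $\mathcal J$-SA and $\bar y$ under $\mathcal P$-SA. Hence the anonymization map $\Psi_T$ sends $X$ to $Y$, provided that the eigenvalues are in decreasing order.

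This proviso holds for large $n$. Indeed, $T$ preserves column norms, so the $k$th eigenvalue is the $k$th sample variance of $Y$ up to $O(1/n)$. Writing $\tau(Y)=(\tau_1,\tau_2)$, it also follows from (2) that
$$
\tau(X)=(t,\tau_2)+o(1). \tag{10}
$$

**The Jacobian.** Put $\rho_0(X,u)=F(X^u)$. The function $\rho_0/\sqrt n$ is smooth in $(u,\theta_X)$, and its $u$-derivative at $(0,\theta)$ is $-I$. Thus $|\det\partial_u\rho_0|=n^{r/2}\{1+o(1)\}$.

Consider the local composition
$$
(X,\rho_0)\mapsto(X,u)\mapsto(\Gamma_uX,u)\mapsto\big(\Gamma_uX,\ \rho(\Gamma_uX,u)\big).
$$
It fixes the second component, and at $\rho_0=0$ its first component is $\Psi_T(X)$. The middle map preserves volume. Therefore
$$
|\det D\Psi_T(X)|=\frac{|\det\partial_u\rho|}{|\det\partial_u\rho_0|}=\{1+o(1)\}\,n^{-r/2}|\det\partial_u\rho|. \tag{11}
$$

**The likelihood.** The matrices $X^u$ and $Y^u$ have the same column norms, so $f_0(X^u)=f_0(Y^u)$. By (2), this says that $f_{h'}(X)=f_{h'}(Y)$ for some $h'=(t,0)+o(1)$. Applying (7) and (10),
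$$
\begin{aligned}
\log\frac{f_h(X)}{f_0(Y)}&=\log\frac{f_h(X)}{f_{h'}(X)}+\log\frac{f_{h'}(Y)}{f_0(Y)}\\
&=-\tfrac12|t-h_1|^2-\tfrac12|\tau(Y)-(t,h_2)|^2+\tfrac12|\tau(Y)|^2+o(1).
\end{aligned}
$$
Equivalently,
$$
f_h(X)=\{1+o(1)\}\,e^{-|t-h_1|^2/2}f_{(t,h_2)}(Y). \tag{12}
$$

**Averaging over $T$.** By change of variables, the density $\psi_h$ of the absolutely continuous part of the law of the copy satisfies
$$
\psi_h(Y)\ge\mathrm E_T\sum_X f_h(X)/|\det D\Psi_T(X)|,
$$
where the sum runs over the regular preimages of $Y$. For each $T$, keep only the preimage, if any, supplied by Lemma 3(i), and give it weight $\kappa$.

Let $\chi_K$ be continuous, with $\mathbb I(|t|\le K-1)\le\chi_K(t)\le\mathbb I(|t|\le K)$. Combining (11), (12) and Lemma 3(ii), we find that under $f_0$, on the event $|\tau(Y)|\le K$,
$$
\frac{\psi_h(Y)}{f_0(Y)}\ge c\int\chi_K(t)\,\varphi(t-h_1)\,\frac{f_{(t,h_2)}(Y)}{f_0(Y)}\,dt-o_p(1). \tag{13}
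$$
The test function used here depends on $Y$, which is harmless. By (7), it lies within $o(1)$ of a fixed compact family of continuous functions with common compact support. Lemma 3(ii) is uniform over such a family, by a finite covering.

The integral in (13) is bounded on that event and is at most $\bar f_h(Y)/f_0(Y)$. Integrating against $f_0$ gives
$$
\int\min(\psi_h,\bar f_h)\ge c\int\chi_K(t)\,\varphi(t-h_1)\,\mathrm P_{(t,h_2)}(|\tau|\le K)\,dt-o(1).
$$
Let $n\to\infty$, then $K\to\infty$, and finally $\delta\to0$. The right-hand side tends to one, which proves the theorem. ∎

*Proof of Theorem 4.* We first reduce each case to a limit experiment of the following form. One observes ancillary variables that determine $\Pi$, together with a vector whose conditional law is $\mathcal N_d(h,I_d+\Pi/m)$.

- If $\Pi=0$, give the analyst $X$ itself. Then $\tau(X)$ is sufficient and converges in total variation to $\mathcal N_d(h,I_d)$.
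- If $m=1$, replace the law of the copy by $\bar f_h$, using Theorem 3. In that family $\tau(Y)$ is sufficient, and it converges in total variation to $\mathcal N_d(h,I_d+\Pi)$.
- In the remaining $\mathcal O$-SA cases, apply Lemma 2. Observing $\Phi$ is equivalent to observing $\tilde\xi$, $(I-\Pi)\bar\xi$ and $\tau+\Pi\bar\xi$. The first two are ancillary. Given them, the third is $\mathcal N_d(h,I_d+\Pi/m)$.

The rest is the usual Bayesian argument [13, Chapter 8]. By monotone convergence, we may assume that $L$ is bounded. The supremum over $|h|\le c$ is at least the Bayes risk under the prior $\mathcal N_d(0,\sigma^2I_d)$ conditioned on $|h|\le c$. The reductions above hold in total variation for each $h$. By dominated convergence, this Bayes risk therefore converges to the corresponding Bayes risk in the limit experiment.

Letting $c\to\infty$ removes the conditioning of the prior. The posterior of $h$ is then normal with covariance matrix
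$$
\{\sigma^{-2}I_d+(I_d+\Pi/m)^{-1}\}^{-1}.
$$
Anderson's lemma [2] states that $\mathrm E L(G+a)\ge\mathrm E L(G)$ for a centered normal vector $G$, a bowl-shaped $L$ and any $a$. The posterior mean is thus optimal, and letting $\sigma\to\infty$ gives the stated bound.

For attainment, Theorems 1–3 show that the listed estimators have limit law $Z_1+m^{-1/2}\Pi Z_2$ under each fixed $h$. In Theorem 1(a), this uses $S\to_p\Sigma$ and $\tau(X)-h\rightsquigarrow Z_1$. If $h_n\to h$, the total variation distance between $f_{h_n}$ and $f_h$ tends to zero, so the same limit holds along $h_n$. For bounded continuous $L$, the risks therefore converge uniformly over $|h|\le c$. ∎
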